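\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\renewcommand{\thelemma}{A.\arabic{lemma}}
\theoremstyle{definition}
\newtheorem{Remark}{Remark}
\newtheorem{Example}{Example}
\newtheorem{Assumption}{Assumption}
\renewcommand{\theAssumption}{A\arabic{Assumption}}
\numberwithin{equation}{section}
\setlist[enumerate]{label={\normalfont(\roman*)},wide=0pt}
\DeclareMathOperator*{\argmin}{argmin}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\TV}{TV}
\newcommand{\E}{\mathrm{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cid}{\xrightarrow{\mathbb{L}}}
\newcommand{\cont}[1]{\medskip\noindent\textbf{Example \ref{#1}} (Continued).}

\title{Asymptotic normality of averaged projected stochastic gradient descent with arbitrary convex constraints}
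\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Averaged projected stochastic gradient descent (APSGD) estimates a constrained parameter in one pass over the data. Its asymptotic normality is known for linear-equality constraints and, more generally, when the solution lies on a smooth active manifold. We prove that, for every closed convex constraint set and every position of the solution in it, the APSGD estimate has a martingale expansion and is asymptotically normal at the root-$T$ rate about a nonrandom center. When the information equality holds, its covariance is at most that of the linear-equality model on the span of the critical cone. We compute the covariance for all correctly specified convex constraints, and for polyhedral and smooth constraints without strict complementarity. Finally, we give a problem with an analytic solution map in which APSGD is asymptotically normal about the true parameter but inefficient, with a variance that depends on more than the first two moments of the noise.
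\end{abstract}

\section{Introduction}

Stochastic gradient descent (SGD) \cite{RM} is a standard way to compute M-estimates from streaming or very large data, because each update reads a single observation. Its use for inference rests on averaging. After $T$ iterations, the average of the iterates is root-$T$ consistent and asymptotically normal with covariance $G^{-1}SG^{-1}$, where $G$ is the Hessian of the risk and $S$ is the covariance of the gradient noise \cite{PJ}.

If the parameter is confined to a convex set, each update is followed by a projection, and averaging yields the averaged projected stochastic gradient descent (APSGD) estimate. For an interior solution the projection has no asymptotic effect \cite{GP}. Liu, Yuan and Shang \cite{LYS} treated linear-equality constraints. Their main theorem gives a linear expansion and a normal limit with covariance $(PGP)^-S(PGP)^-$, where $P$ projects onto the null space of the constraints. For inequality constraints, Duchi and Ruan \cite{DR} obtained a local minimax bound and attained it with variants of dual averaging. The most general theorem on APSGD that we know is due to Davis, Drusvyatskiy and Jiang \cite{DDJ}. They proved normality and optimality when the solution depends smoothly on linear perturbations and lies on a sufficiently regular active manifold. For nonlinear programs, their conditions include linearly independent active gradients and strict complementarity. A Berry--Esseen bound for the tangential component of the average was recently given in \cite{CYZ}. In all these cases the recursion is asymptotically linear.

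Less is known when it is not. The offline M-estimate can then have a non-normal limit \cite{KR,Geyer}. Buche and Kushner \cite{BK} showed that the normalized iterates near a boundary solution behave like a reflected linear diffusion, and \cite{BCR} studied decreasing-step schemes for the invariant laws of reflected diffusions. For constant learning rates and no projection, \cite{YBVE} proved a central limit theorem about the stationary mean, while \cite{ZHCX,ZX} found that a nonsmooth drift creates a bias of the order of the square root of the learning rate. The projected case is left open in \cite{ZHCX}. We are not aware of a root-$T$ limit theorem for APSGD on a general convex set.

The present paper supplies one. It makes three contributions.
\begin{enumerate}
\item We extend the expansion and the asymptotic normality in \cite{LYS} to every closed convex set. No constraint qualification, boundary smoothness, strict complementarity or active manifold is assumed, and the normalized iterates need not have a limit law.
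\item We prove a sharp upper bound on the covariance that holds for every closed convex set, and we compute the covariance for two large classes of problems.
\item We show that the active manifold cannot be removed from the optimality theorem of \cite{DDJ}, and that no formula in terms of the set, the risk and $S$ gives the covariance in general.
\end{enumerate}
The normal approximation is centered at a nonrandom sequence which in general cannot be replaced by the true parameter. We also need slightly more continuity of the stochastic gradient than \cite{LYS}. Examples below explain both points. Nonconvex sets, which \cite{DDJ} allows, are not treated.

Section \ref{s:model} sets up the problem. Section \ref{s:main} contains the main theorem and the covariance bound, and Section \ref{s:cov} studies the limiting covariance. The proofs are in the appendix.

\section{Problem formulation}\label{s:model}

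Let $\Theta\subset\R^p$ be nonempty, closed and convex, and let $Z_1,Z_2,\ldots$ be independent copies of a random element $Z$. For a loss function $l$, the parameter of interest is
\[
\theta^*=\argmin_{\theta\in\Theta}\{L(\theta):=\E\,l(\theta,Z)\}.
\]
Put
\[
g=\nabla L(\theta^*),\qquad G=\nabla^2L(\theta^*),\qquad \eta_t=\nabla l(\theta^*,Z_t)-g,\qquad S=\E(\eta_1\eta_1^\top).
\]
We call the constraint correctly specified if $g=0$, that is, if $\theta^*$ is also the unconstrained minimizer. This is assumed in \cite{LYS} but not here. The tangent cone $\cT$ is the closure of $\bigcup_{s>0}s(\Theta-\theta^*)$, and optimality gives $g^\top y\ge0$ on $\cT$. The critical cone is $\cK=\{y\in\cT:g^\top y=0\}$. Throughout, $P$ is the orthogonal projection matrix onto the linear span of $\cK$.

\begin{Example}[Linear equalities]\label{e:eq}
Let $\Theta=\{\theta:B\theta=b\}$ and $g=0$. Then $\cK=\mathrm{Ker}(B)$, and $P$ is the matrix used in \cite{LYS}.
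\end{Example}

\begin{Example}[Sign constraint]\label{e:sign}
Let $\Theta=[0,\infty)$ and $l(\theta,z)=(z-\theta)^2/2$, with $\E Z=0$ and $\E Z^2=1$. Then $\theta^*=g=0$ and $\cK=[0,\infty)$. The normalized offline estimate converges in law to the positive part of a standard normal variable.
\end{Example}

\begin{Example}[Smooth inequalities]\label{e:nlp}
Near $\theta^*$, let $\Theta=\{\theta:c(\theta)\le0\}$, where $c$ is a $C^2$ vector function, $c(\theta^*)=0$, and the Jacobian $A$ of $c$ at $\theta^*$ has full row rank. Then $g=-A^\top\lambda^*$ with $\lambda^*\ge0$. Strict complementarity would require all $\lambda_i^*$ to be positive. We allow any of them to vanish.
\end{Example}

\begin{Example}[No active manifold]\label{e:exotic}
Let $l(\theta,z)=\|z-\theta\|^2/2$ and
\[
\Theta=\Big\{(y_1,y_2,y_3)^\top\in\R^3:\ y_3\ge\sqrt{y_1^4+y_2^2}\Big\},\qquad \E Z=(0,0,-1)^\top .
\]
Let $Z-\E Z$ have independent coordinates. The first is a symmetric random sign. For a constant $M>1$, each of the other two equals $\pm M$ with probability $1/(2M^2)$ each, and $0$ otherwise. For every $M$ we have $\theta^*=0$, $g=(0,0,1)^\top$ and $G=S=I$, and $\cK$ is the first coordinate axis.
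\end{Example}

We write $\|\cdot\|$ for the Euclidean and operator norms, and $\|Y\|_2=(\E\|Y\|^2)^{1/2}$. The Moore--Penrose inverse of $A$ is $A^-$, the semidefinite order is $\preceq$, and $\Pi_D$ is the projection onto a closed convex set $D$. Convergence in law is denoted by $\cid$, and $\F_t=\sigma(Z_1,\ldots,Z_t)$.

\section{Projected Polyak--Ruppert averaging on a convex set}\label{s:main}

Given $\theta_0\in\Theta$, the iterates and the APSGD estimate are
\begin{equation}\label{psgd}
\theta_t=\Pi_\Theta\big(\theta_{t-1}-\gamma_t\nabla l(\theta_{t-1},Z_t)\big),\qquad \overline\theta_T=\frac1T\sum_{t=1}^T\theta_t .
\end{equation}
If the loss is not differentiable, $\nabla l$ may be a jointly measurable subgradient.

\begin{Assumption}\label{A1}
There are $K,\mu,\epsilon>0$ such that the following hold, where $\Theta_\epsilon=\{\theta\in\Theta:\|\theta-\theta^*\|\le\epsilon\}$.
\begin{enumerate}
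\item $\gamma_t=\gamma t^{-\rho}$ with $\gamma>0$ and $\rho\in(1/2,1)$.
\item $L$ is convex and differentiable on an open convex set containing $\Theta$. For $\theta\in\Theta$, we have $\E\nabla l(\theta,Z)=\nabla L(\theta)$ and $\E\|\nabla l(\theta,Z)\|^2\le K(1+\|\theta\|^2)$.
\item $\nabla L$ is differentiable at $\theta^*$ with $G\succeq\mu I$, and $(\theta-\theta')^\top\{\nabla L(\theta)-\nabla L(\theta')\}\ge\mu\|\theta-\theta'\|^2$ on $\Theta_\epsilon$.
\item For some $\alpha>2-2\rho$, we have $\E\|\nabla l(\theta,Z)-\nabla l(\theta',Z)\|^2\le K\|\theta-\theta'\|^\alpha$ on $\Theta_\epsilon$.
\end{enumerate}
\end{Assumption}

\begin{Remark}
Nothing is assumed about the shape of $\Theta$. Condition (iii) holds if $L$ is $C^2$ near $\theta^*$ and $G$ is positive definite. Unlike \cite{LYS}, we need neither a Lipschitz condition on the Hessian nor an invertible $S$. Unlike \cite{DDJ}, we need only second moments. Condition (iv) is stronger than the mean-square continuity at $\theta^*$ used in \cite{LYS}. For covariates with four moments, it holds with $\alpha=2$ in linear and logistic regression, and with $\alpha=1$ in quantile regression with a bounded conditional density. Both values are admissible for every $\rho$. Section \ref{s:holder} shows that the next theorem becomes false if (iv) is weakened to continuity.
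\end{Remark}

\begin{theorem}\label{t:main}
Let $\Theta$ be any closed convex set, and let Assumption \ref{A1} hold. There are nonrandom $m_T\in\Theta$ with $m_T-\theta^*=O(\sqrt{\gamma_T})$, and $\F_{t-1}$-measurable matrices $H_t$ bounded by a nonrandom constant, such that
\[
\overline\theta_T=m_T-\frac1T\sum_{t=1}^TH_t\eta_t+o_p(T^{-1/2}).
\]
Furthermore, let $V_T=T^{-1}\sum_{t=1}^T\E(H_tSH_t^\top)$. For every bounded continuous function $f$,
\[
\E f\big(\sqrt T(\overline\theta_T-m_T)\big)-\int f\,dN(0,V_T)\to0 .
\]
\end{theorem}

The expansion has the form of Theorem 1 in \cite{LYS}, with the fixed matrix $(PGP)^-$ replaced by a random matrix $H_t$. This matrix measures the expected total effect of the $t$-th observation on the later iterates. Since $H_t$ need not converge, normality does not follow from the expansion alone.

The matrices $V_T$ are bounded. Hence every subsequential limit law of $\sqrt T(\overline\theta_T-a_T)$, for any nonrandom $a_T$, is normal. In particular, there is no convex set on which APSGD reproduces a non-normal limit of the offline estimate.

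Lemma 1 of \cite{LYS} shows that linear-equality constraints reduce the covariance when $S$ is proportional to $G$. The same is true of every convex constraint.

\begin{theorem}\label{t:bound}
Let $\Theta$ be any closed convex set, let Assumption \ref{A1} hold, and suppose that $S\preceq c_0G$. Then, for every $a\in\R^p$,
\[
\limsup_{T\to\infty}a^\top V_Ta\le c_0\,a^\top(PGP)^-a\le c_0\,a^\top G^{-1}a .
\]
\end{theorem}

When $S=c_0G$, the last expression is the usual unconstrained variance $a^\top G^{-1}SG^{-1}a$, and the first inequality is an equality in Example \ref{e:eq}. The theorem concerns the variance only and says nothing about the bias $m_T-\theta^*$.

\section{Limiting covariance}\label{s:cov}

We now give conditions under which $V_T$ converges to an explicit matrix.

\begin{Assumption}\label{A2}
At least one of the following holds.
\begin{enumerate}
\item $g=0$.
\item $\cT$ is polyhedral, and there is a $C^2$ map $\Phi$ near $0\in\R^p$, with $\Phi(0)=0$ and Jacobian $D\Phi(0)=I$, such that for small $y$ we have $\theta^*+y\in\Theta$ if and only if $\Phi(y)\in\cT$.
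\end{enumerate}
\end{Assumption}

Condition (i) is the model of \cite{LYS} with an arbitrary closed convex set in place of the affine one. Condition (ii) covers all polyhedra, with $\Phi(y)=y$. Set $Q=0$ under (i), and $Q=-\nabla^2(g^\top\Phi)(0)$ under (ii). Let $W$ be a Brownian motion with covariance $S$, and let $X$ be the stationary solution of
\begin{equation}\label{rou}
dX=-P(G+Q)X\,ds+P\,dW-d\kappa,\qquad X(s)\in\cK,
\end{equation}
where $\kappa$ is the normal reflection term. Section \ref{s:p3} gives the precise definition and shows that $X$ exists. Define
\begin{equation}\label{gk}
V=\int_0^\infty\big\{\Cov(X(s),X(0))+\Cov(X(0),X(s))\big\}\,ds .
\end{equation}

\begin{theorem}\label{t:limit}
Under Assumptions \ref{A1} and \ref{A2}, we have $V_T\to V$,
\[
\sqrt T(\overline\theta_T-m_T)\cid N(0,V),\qquad\text{and}\qquad m_T=\theta^*+\frac{\sqrt{\gamma_T}}{1-\rho/2}\{\E X(0)+o(1)\}.
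\]
\end{theorem}

The leading term of $m_T$ is what the diffusion approximation of \cite{BK} suggests. The normal limit describes the error at the smaller order $T^{-1/2}$.

\cont{e:eq} Here $X$ is an ordinary Ornstein--Uhlenbeck process on $\mathrm{Ker}(B)$, and $V=(PGP)^-S(PGP)^-$. If the assumptions of \cite{LYS} also hold, comparison with their theorem gives $m_T=\theta^*+o(T^{-1/2})$.

\cont{e:sign} The process $X$ is distributed as the absolute value of a centered stationary Gaussian process with covariance $e^{-|s|}/2$. Thus $\E X(0)=\pi^{-1/2}$ and $\Cov(X(s),X(0))=(\sqrt{1-r^2}+r\arcsin r-1)/\pi$, where $r=e^{-s}$. Integration gives
\[
V=1-\frac2\pi(2-\log2)\approx0.168 .
\]
Since $\sqrt T(m_T-\theta^*)\to\infty$, the center cannot be replaced by $\theta^*$.

\cont{e:nlp} Take $\Phi(y)=y+A^-\{c(\theta^*+y)-Ay\}$, so that $A\Phi(y)=c(\theta^*+y)$. Then $G+Q=G+\sum_i\lambda_i^*\nabla^2c_i(\theta^*)$ is the Hessian of the Lagrangian. Under strict complementarity, $\cK$ is a subspace and $V=\{P(G+Q)P\}^-S\{P(G+Q)P\}^-$, as in \cite{DDJ}. Formula \eqref{gk} remains valid without it.

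\medskip
Under Assumption \ref{A2}, the noise enters $V$ only through $S$. Our last result shows that this can fail, even when the offline problem is as regular as one could ask.

\begin{theorem}\label{t:exotic}
In Example \ref{e:exotic}, with any learning rate satisfying Assumption \ref{A1}(i), the following hold.
\begin{enumerate}
\item The solution map $v\mapsto\argmin_{\theta\in\Theta}\{L(\theta)-v^\top\theta\}$ is real analytic near $0$. The offline estimate $\tilde\theta_T=\Pi_\Theta(T^{-1}\sum_{t\le T}Z_t)$ satisfies $\sqrt T(\tilde\theta_T-\theta^*)\cid N(0,\mathrm{Diag}(1/9,0,0))$.
\item $\sqrt T(\overline\theta_T-\theta^*)\cid N(0,\mathrm{Diag}(v_M,0,0))$, where $v_M$ does not depend on $\gamma$ or $\rho$.
\item $v_M>1/9$ for every $M>1$, and $v_M\to1/9$ as $M\to\infty$.
\end{enumerate}
\end{theorem}

In this example $-g$ lies in the relative interior of the normal cone, which is the geometric form of strict complementarity. So strict complementarity and a smooth solution map do not make APSGD efficient, and intervals for the first coordinate that are centered at $\overline\theta_T$ and use the offline variance will undercover. Moreover, $v_M$ varies with $M$ although $\Theta$, $L$ and $S$ do not. A theorem for all convex sets must therefore let the covariance depend on more of the noise law than $S$, as $V_T$ does. We do not determine the behavior of $V_T$ beyond Theorems \ref{t:bound}--\ref{t:exotic}.

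\section*{Appendix}
Section \ref{s:prelim} collects the tools. Sections \ref{s:p1}--\ref{s:p4} prove Theorems \ref{t:main}--\ref{t:exotic} in order, and Section \ref{s:holder} discusses Assumption \ref{A1}(iv).

\setcounter{section}{0}
\renewcommand{\thesection}{A.\arabic{section}}

\section{Preliminary lemmas}\label{s:prelim}

Assumption \ref{A1} is in force, and $K$ denotes a constant that may change from line to line. We translate so that $\theta^*=0$, and put $C=\Theta\cap[-\epsilon/\sqrt p,\epsilon/\sqrt p]^p\subset\Theta_\epsilon$. We may assume that $\alpha\le1$. Fix $\beta$ with
\[
1/2<\beta<\min\{\rho/(2-\alpha),\,1-\rho/2\}.
\]
Let $\tau_{s,t}=\sum_{j=s+1}^t\gamma_j$. For $c>0$, $q\ge0$ and $1\le s\le t$,
\begin{equation}\label{steps}
(t/s)^qe^{-c\tau_{s,t}}\le Ke^{-c\tau_{s,t}/2},\qquad\sum_{j\le t}\gamma_je^{-c\tau_{j,t}}\le K,\qquad\sum_{j\ge s}e^{-c\tau_{s,j}}\le K/\gamma_s .
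\end{equation}
The first bound holds because $j\gamma_j\to\infty$. The second is an integral comparison, and so is the third once the first is applied with $q=\rho$. For nonnegative $a_t$, it follows that
\begin{equation}\label{chung}
a_t\le(1-c\gamma_t)a_{t-1}+A\gamma_tt^{-q}\ \ (t>s)\quad\Longrightarrow\quad a_t\le e^{-c\tau_{s,t}}a_s+KAt^{-q}.
\end{equation}
In particular, $a_t=o(t^{-q})$ if $A$ is replaced by a sequence tending to zero.

We use a localized recursion and its linearization:
\begin{align}
u_t&=\Pi_C\big(u_{t-1}-\gamma_t\nabla l(u_{t-1},Z_t)\big),\label{loc}\\
x_t&=\Pi_C\big((I-\gamma_tG)x_{t-1}-\gamma_t(g+\eta_t)\big).\label{lin}
\end{align}
The symbols $u_t$ and $x_t$ refer to $u_0=x_0=0$. A \emph{trajectory} is a solution started at some time $s$ from a point of $C$ that is independent of the later noise. Two trajectories $v,v'$ of \eqref{lin} with the same noise satisfy
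\begin{equation}\label{contr}
\|v_t-v_t'\|\le\prod_{j=s+1}^t\|I-\gamma_jG\|\,\|v_s-v_s'\|\le Ke^{-\mu\tau_{s,t}}\|v_s-v_s'\| .
\end{equation}

\begin{lemma}\label{l:basic}
\begin{enumerate}
\item A trajectory of \eqref{loc} or \eqref{lin} started from $0$ satisfies $\E\|v_t\|^2\le K\gamma_t$, uniformly in the starting time. Also, $\sum_{t\le T}\E g^\top x_t\le KT^{1-\rho}$.
\item Two trajectories of \eqref{loc} satisfy $\|v_t-v_t'\|_2\le e^{-\mu\tau_{s,t}/2}\|v_s-v_s'\|_2+Kt^{-\beta}$.
\item $\sum_{t\le T}\|\theta_t-u_t\|=o(\sqrt T)$ almost surely.
\end{enumerate}
\end{lemma}
\begin{proof}
(i) The map $\Pi_C$ is nonexpansive and fixes $0$, and $C$ is bounded. Hence every trajectory of either recursion obeys
\begin{equation}\label{drift}
\E(\|v_t\|^2\mid\text{past})\le(1-2\mu\gamma_t)\|v_{t-1}\|^2-2\gamma_tg^\top v_{t-1}+K\gamma_t^2 .
\end{equation}
Since $g^\top v_{t-1}\ge0$, the first claim follows from \eqref{chung}. Dividing \eqref{drift} by $\gamma_t$ and summing by parts gives
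\[
2\sum_{t\le T}\E g^\top x_t\le\sum_{t\le T}\E\|x_t\|^2(\gamma_{t+1}^{-1}-\gamma_t^{-1})+K\sum_{t\le T+1}\gamma_t\le KT^{1-\rho}.
\]

(ii) With $\delta_t=v_t-v_t'$, Assumption \ref{A1}(iii) and (iv) give
\[
\E\|\delta_t\|^2\le(1-2\mu\gamma_t)\E\|\delta_{t-1}\|^2+K\gamma_t^2\E\|\delta_{t-1}\|^\alpha .
\]
By Young's inequality, $K\gamma_t\|\delta\|^\alpha\le\mu\|\delta\|^2+K'\gamma_t^{2/(2-\alpha)}$. Now apply \eqref{chung}.

(iii) By convexity and Assumption \ref{A1}(iii), $\theta^\top\nabla L(\theta)\ge\mu\|\theta\|\min(\|\theta\|,\epsilon)$ on $\Theta$. Thus
\[
\E(\|\theta_t\|^2\mid\F_{t-1})\le(1+K\gamma_t^2)\|\theta_{t-1}\|^2+K\gamma_t^2-2\mu\gamma_t\|\theta_{t-1}\|\min(\|\theta_{t-1}\|,\epsilon).
\]
By the Robbins--Siegmund theorem \cite{RS}, $\|\theta_t\|$ converges and the subtracted terms are summable, almost surely. So $\theta_t\to0$, and almost surely one of the events $\Omega_n=\{\theta_t\in C\text{ for all }t\ge n\}$ occurs. Let $v$ be the trajectory of \eqref{loc} with $v_n=\Pi_C(\theta_n)$. Since $\Pi_\Theta(y)\in C$ implies $\Pi_C(y)=\Pi_\Theta(y)$, we have $v_t=\theta_t$ for $t\ge n$ on $\Omega_n$. By (ii), $\sum_tt^{-1/2}\E\|v_t-u_t\|<\infty$. Hence $\sum_tt^{-1/2}\|\theta_t-u_t\|<\infty$ almost surely, and Kronecker's lemma applies.
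\end{proof}

\begin{lemma}\label{l:ui}
Consider all vectors $F=F(\eta_1,\ldots,\eta_n)\in\R^p$, $n\ge1$, where $F$ is $c_s$-Lipschitz in its $s$-th argument and $\sum_sc_s^2\le1$. The variables $\|F-\E F\|^2$ are uniformly integrable. In particular, so are the variables $\|x_t\|^2/\gamma_t$.
\end{lemma}
\begin{proof}
The Doob martingale differences of $F$ satisfy $\|d_s\|\le c_s(\|\eta_s\|+\E\|\eta_1\|)$. Let $d_s'$ be $d_s1\{\|\eta_s\|\le R\}$ minus its conditional mean. Burkholder's inequality gives $\E\|\sum d_s'\|^4\le K(1+R)^4$, while
\[
\E\Big\|\sum(d_s-d_s')\Big\|^2\le\E\big[(\|\eta_1\|+\E\|\eta_1\|)^21\{\|\eta_1\|>R\}\big]\to0\qquad(R\to\infty).
\]
This proves the first claim. By \eqref{contr}, $x_t$ is $K\gamma_se^{-\mu\tau_{s,t}}$-Lipschitz in $\eta_s$. The squares of these constants sum to at most $K\gamma_t$, and $\|\E x_t\|^2\le K\gamma_t$.
\end{proof}

Let $\F_{s,t}$ be generated by the noise at times $s+1,\ldots,t$, including the auxiliary noise introduced in Lemma \ref{l:mart}. We say that an adapted sequence $v_t$ has \emph{short memory} with constant $A$ if, for $1\le s\le t$,
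\[
\|v_t\|_2\le A\sqrt{\gamma_t},\qquad\|v_t-\E(v_t\mid\F_{s,t})\|_2\le A\big(\sqrt{\gamma_t}\,e^{-\mu\tau_{s,t}/4}+t^{-\beta}\big).
\]
Sums and fixed linear maps preserve this property. Both $u_t$ and $x_t$ have it. Indeed, the trajectory restarted from $0$ at time $s$ is $\F_{s,t}$-measurable, and it approximates them to the required accuracy by Lemma \ref{l:basic}, \eqref{contr} and \eqref{steps}. Write
\[
\Sigma_T(v)=T^{-1/2}\sum_{t=1}^T(v_t-\E v_t).
\]

\begin{lemma}\label{l:transfer}
If $v_t$ has short memory with constant $A$, then
\[
\E\|\Sigma_T(v)\|^2\le\frac{KA}T\sum_{t=1}^T\frac{\|v_t\|_2}{\sqrt{\gamma_t}}+o(1).
\]
\end{lemma}
\begin{proof}
Let $d=\lceil T^\rho\log^2T\rceil$ and $\tilde v_t=\E(v_t\mid\F_{\max(t-d,0),t})$. For $d<t\le T$ we have $\tau_{t-d,t}\ge\gamma\log^2T$. Hence $\sum_{t\le T}\|v_t-\tilde v_t\|_2=O(T^{1-\beta})=o(\sqrt T)$, and it suffices to treat $\tilde v$.

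If $t-s\ge d$, then $\tilde v_s$ and $\tilde v_t$ are independent. If $0\le t-s<d$, then $\E(\tilde v_t\mid\F_{s,t})=\E(v_t\mid\F_{s,t})$ is independent of $\tilde v_s$, so
\[
|\mathrm{tr}\Cov(\tilde v_s,\tilde v_t)|\le\|v_s\|_2\,\|v_t-\E(v_t\mid\F_{s,t})\|_2 .
\]
By \eqref{steps}, the sum over $t\ge s$ is at most $A\|v_s\|_2(K\gamma_s^{-1/2}+ds^{-\beta})$. Summed over $s\le T$, the second term is $O(T^{1+\rho/2-\beta}\log^2T)=o(T)$.
\end{proof}

The last tool is an elementary weak Poincar\'e inequality, of the kind studied in \cite{RW}.

\begin{lemma}\label{l:poinc}
Let $Y\in\R^p$ have a positive continuous density and a finite second moment. For each $\delta>0$ there is $K_\delta$ such that $\mathrm{Var}f(Y)\le K_\delta\E\|\nabla f(Y)\|^2+\delta\,\mathrm{Lip}(f)^2$ for all Lipschitz $f$.
\end{lemma}
\begin{proof}
Let $f_R$ be the Lebesgue average of $f$ over $\{\|y\|\le R\}$. The density is bounded above and away from zero on this ball. So the Poincar\'e inequality for the ball gives $\E[(f(Y)-f_R)^21\{\|Y\|\le R\}]\le K_R\E\|\nabla f(Y)\|^2$. Outside the ball, $|f(y)-f_R|\le2\,\mathrm{Lip}(f)\|y\|$. Choose $R$ large.
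\end{proof}

\section{Proof of Theorem \ref{t:main}}\label{s:p1}

We first outline the argument. Define $m_T=T^{-1}\sum_{t\le T}\E u_t\in C$. By Lemma \ref{l:basic}, $m_T=O(\sqrt{\gamma_T})$ and
\[
\sqrt T(\overline\theta_T-m_T)=\Sigma_T(u)+o_p(1).
\]
Lemma \ref{l:linear} replaces $u$ by $x$. Only the gradient is linearized there, and the projection is kept. A related reduction to additive noise is used in \cite{ZHCX}. Lemma \ref{l:clt} gives a normal approximation of $\Sigma_T(x)$. Lemma \ref{l:mart} gives its martingale expansion in $L^2$, which also shows that $\Cov\Sigma_T(x)-V_T\to0$. Since $V_T$ is bounded, every subsequence has a further subsequence along which $V_T$ converges. The three lemmas therefore prove the theorem.

\begin{lemma}\label{l:linear}
We have $\E\|u_t-x_t\|^2=o(\gamma_t)$ and $\|\Sigma_T(u)-\Sigma_T(x)\|_2\to0$.
\end{lemma}
\begin{proof}
Let $\mathcal R(y)=\nabla L(y)-g-Gy$. Then $\|\mathcal R(y)\|\le K\|y\|$ on $C$, and $\mathcal R(y)=o(\|y\|)$ as $y\to0$. By Lemma \ref{l:ui}, $\E\|\mathcal R(x_t)\|^2=o(\gamma_t)$. Put $\delta_t=u_t-x_t$. Then
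\[
\|\delta_t\|\le\|\delta_{t-1}-\gamma_t\Delta_t\|,\qquad\Delta_t=\nabla l(u_{t-1},Z_t)-\nabla l(0,Z_t)-Gx_{t-1}.
\]
Here $\E(\Delta_t\mid\F_{t-1})=\nabla L(u_{t-1})-\nabla L(x_{t-1})+\mathcal R(x_{t-1})$, and $\E\|\Delta_t\|^2\to0$ by Assumption \ref{A1}(iv). Consequently,
\[
\E\|\delta_t\|^2\le(1-\mu\gamma_t)\E\|\delta_{t-1}\|^2+\mu^{-1}\gamma_t\E\|\mathcal R(x_{t-1})\|^2+o(\gamma_t^2).
\]
The first claim follows from \eqref{chung}, and the second from Lemma \ref{l:transfer}.
\end{proof}

\begin{lemma}\label{l:clt}
If $\Cov\Sigma_T(x)\to V_\infty$ along a subsequence, then $\Sigma_T(x)\cid N(0,V_\infty)$ along it.
\end{lemma}
\begin{proof}
Fix an integer $b>1/(1-\rho)$ and let $n_k=k^b$. The block $I_k=(n_k,n_{k+1}]$ has length $o(n_k)$, and $|I_k|\gamma_{n_k}\to\infty$. For $t\in I_k$, let $\tilde x_t$ be the trajectory of \eqref{lin} started from $0$ at time $n_k$. The restarting argument shows that $\tilde x$ has short memory. For $k\ge1$, \eqref{contr} and \eqref{steps} give
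\[
\sum_{t\in I_k}\frac{\|x_t-\tilde x_t\|_2}{\sqrt{\gamma_t}}\le K\sum_{t>n_k}e^{-\mu\tau_{n_k,t}/2}\le\frac K{\gamma_{n_k}}=o(|I_k|).
\]
By Lemma \ref{l:transfer}, $\|\Sigma_T(x)-\Sigma_T(\tilde x)\|_2\to0$.

The sums $F_k=\sum_{t\in I_k,\,t\le T}(\tilde x_t-\E\tilde x_t)$ are independent. By \eqref{contr} and \eqref{steps}, $F_k$ is $K$-Lipschitz in each $\eta_s$ with $s\in I_k$. So the variables $\|F_k\|^2/|I_k|$ are uniformly integrable in $k$ and $T$, by Lemma \ref{l:ui}. The blocks meeting $[1,T]$ have maximal length $o(T)$ and total length $O(T)$. Hence the array $F_k/\sqrt T$ satisfies Lindeberg's condition.
\end{proof}

The next proof starts from a martingale approximation in the manner of Gordin \cite{Gordin}. Its main step is an energy inequality, a discrete analogue of the estimates in \cite{BL,HS}. The only property of the projection used in that step is nonexpansiveness.

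\begin{lemma}\label{l:mart}
There are uniformly bounded $\F_{t-1}$-measurable matrices $H_t$ such that
\[
\Big\|\Sigma_T(x)+T^{-1/2}\sum_{t\le T}H_t\eta_t\Big\|_2\to0 .
\]
If $S\preceq c_0G$, then $\limsup_T\E\{a^\top\Sigma_T(x)\}^2\le c_0a^\top G^{-1}a$ for every $a\in\R^p$.
\end{lemma}
\begin{proof}
Let $N_t$ be independent standard normal vectors, independent of the data. For $\sigma\in[0,1]$, let $x_t^\sigma$ solve \eqref{lin} from $x_0^\sigma=0$ with the noise $\eta_t^\sigma=\eta_t+\sigma N_t$. This sequence has short memory, with a constant independent of $\sigma$. Write $\E_t$ for conditional expectation given $(Z_j,N_j)_{j\le t}$. In this proof $K$ does not depend on $\sigma$.

\emph{Step 1: martingale approximation.} For $y\in\R^p$, let $(x_j^{t,y})_{j\ge t}$ be the trajectory with noise $\eta^\sigma$ and $x_t^{t,y}=\Pi_C(y)$. Define
\[
U_t(y)=\sum_{j\ge t}\E(x_j^{t,y}-x_j^{t,0}).
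\]
By \eqref{contr} and \eqref{steps}, the series converges and $U_t$ is $(K/\gamma_t)$-Lipschitz. By the Markov property, up to a constant vector depending on $t$,
\begin{equation}\label{poisson}
U_t(y)=\Pi_C(y)+\E U_{t+1}\big((I-\gamma_{t+1}G)\Pi_C(y)-\gamma_{t+1}(g+\eta_{t+1}^\sigma)\big).
\end{equation}
Let $y_t=(I-\gamma_tG)x_{t-1}^\sigma-\gamma_t(g+\eta_t^\sigma)$ and $D_t^\sigma=U_t(y_t)-\E_{t-1}U_t(y_t)$. Then $\|D_t^\sigma\|\le K(1+\|\eta_t^\sigma\|)$. Evaluate \eqref{poisson} at $y_t$ and sum over $t$. This shows that $\sum_{t\le T}(x_t^\sigma-D_t^\sigma)$ equals a constant minus $\E_TU_{T+1}(y_{T+1})$. The latter is a $(K/\gamma_T)$-Lipschitz function of $x_T^\sigma$, so its variance is $O(1/\gamma_T)=o(T)$. Thus
\begin{equation}\label{gordin}
\Big\|\Sigma_T(x^\sigma)-T^{-1/2}\sum_{t\le T}D_t^\sigma\Big\|_2\to0 .
\end{equation}

\emph{Step 2: energy inequality.} Fix $\sigma>0$ and $a\in\R^p$. Given the past, $y_t$ has a density, so $U_t$ is almost surely differentiable at $y_t$. Put
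\[
H_t^\sigma=\gamma_t\E_{t-1}DU_t(y_t),\qquad q_t=\gamma_tDU_t(y_t)^\top a,\qquad\bar q_t=\E_{t-1}q_t=(H_t^\sigma)^\top a .
\]
All three are bounded by $K$. The right side of \eqref{poisson} is a $C^1$ function of $\Pi_C(y)$, because $U_{t+1}$ is Lipschitz and $\eta^\sigma_{t+1}$ has a Gaussian component. Since $\Pi_C$ is nonexpansive,
\[
\|q_t\|/\gamma_t\le\big\|a+(I-\gamma_{t+1}G)\bar q_{t+1}/\gamma_{t+1}\big\| .
\]
Square this inequality and multiply by $\gamma_{t+1}$. As $\gamma_t^{-1}-\gamma_{t+1}\gamma_t^{-2}\to0$, we obtain, with a nonrandom $o(1)$,
\[
\frac{\|q_t\|^2}{\gamma_t}\le\frac{\|\bar q_{t+1}\|^2}{\gamma_{t+1}}+2a^\top\bar q_{t+1}-2\bar q_{t+1}^\top G\bar q_{t+1}+o(1).
\]
Now use $2a^\top q\le a^\top G^{-1}a+q^\top Gq$ and $\E\|\bar q_t\|^2=\E\|q_t\|^2-\E\|q_t-\bar q_t\|^2$. On summing, the terms $\E\|q_t\|^2/\gamma_t$ telescope and leave $O(1/\gamma_T)=o(T)$. Therefore
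\begin{equation}\label{energy}
\frac1T\sum_{t\le T}\Big\{\frac{\E\|q_t-\bar q_t\|^2}{\gamma_t}+\E(\bar q_t^\top G\bar q_t)\Big\}\le a^\top G^{-1}a+o(1).
\end{equation}
In particular, $T^{-1}\sum_{t\le T}\E\|q_t-\bar q_t\|^2\to0$, because $\gamma_t\to0$.

\emph{Step 3: linearity in the noise.} Given the past, consider
\[
f(z)=a^\top U_t\big((I-\gamma_tG)x_{t-1}^\sigma-\gamma_t(g+z)\big)+\bar q_t^\top z .
\]
This function is $K$-Lipschitz, and $\nabla f(\eta_t^\sigma)=\bar q_t-q_t$. Moreover, $f(\eta_t^\sigma)-\E_{t-1}f(\eta_t^\sigma)=a^\top(D_t^\sigma+H_t^\sigma\eta_t^\sigma)$. Apply Lemma \ref{l:poinc} conditionally and average over $t$. Letting $T\to\infty$ and then $\delta\to0$, for each coordinate vector $a$, gives
\begin{equation}\label{linnoise}
\frac1T\sum_{t\le T}\E\|D_t^\sigma+H_t^\sigma\eta_t^\sigma\|^2\to0 .
\end{equation}

\emph{Step 4: removal of the auxiliary noise.} We have
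\[
\E\|x_t^\sigma-x_t\|^2\le\|I-\gamma_tG\|^2\,\E\|x_{t-1}^\sigma-x_{t-1}\|^2+p\sigma^2\gamma_t^2,
\]
so $\|x_t^\sigma-x_t\|_2\le K\sigma\sqrt{\gamma_t}$. By Lemma \ref{l:transfer}, $\limsup_T\E\|\Sigma_T(x^\sigma)-\Sigma_T(x)\|^2\le K\sigma$. Together with \eqref{gordin}, \eqref{linnoise} and $\|H_t^\sigma\|\le K$, this yields
\begin{equation}\label{sigma}
\limsup_T\E\Big\|\Sigma_T(x)+T^{-1/2}\sum_{t\le T}H_t^\sigma\eta_t\Big\|^2\le K\sigma .
\end{equation}
The variance of $T^{-1/2}\sum a^\top H_t^\sigma\eta_t$ is $T^{-1}\sum\E(\bar q_t^\top S\bar q_t)$. So the second claim follows from \eqref{energy} and \eqref{sigma} on letting $\sigma\to0$.

Finally, define $H_t=-\E(D_t^0\eta_t^\top\mid\F_{t-1})S^-$, which is bounded. Since $D_t^0$ is a function of $(x_{t-1},\eta_t)$, the matrix $H_t$ minimizes $\E_{t-1}\|D_t^0+H\eta_t\|^2$ over $H$. By orthogonality of martingale differences, \eqref{gordin} with $\sigma=0$, and \eqref{sigma},
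\[
\limsup_T\frac1T\sum_{t\le T}\E\|D_t^0+H_t\eta_t\|^2\le\limsup_T\frac1T\sum_{t\le T}\E\|D_t^0+H_t^\sigma\eta_t\|^2\le K\sigma .
\]
The left side does not depend on $\sigma$, so it is zero. With \eqref{gordin}, this proves the first claim.
\end{proof}

\section{Proof of Theorem \ref{t:bound}}\label{s:p2}

Fix $\delta>0$. The unit vectors $y\in\cT$ with $\|(I-P)y\|\ge\delta$ form a compact set on which $g^\top y>0$. Hence $\|(I-P)y\|\le\delta\|y\|+K_\delta\,g^\top y$ on $\cT$. By Lemma \ref{l:basic}(i),
\[
\frac1T\sum_{t\le T}\frac{\E\|(I-P)x_t\|}{\sqrt{\gamma_t}}\le K\delta+KK_\delta T^{-\rho/2}.
\]
So the left side tends to zero. The uniform integrability in Lemma \ref{l:ui} and then Lemma \ref{l:transfer} give
\begin{equation}\label{normalpart}
\frac1T\sum_{t\le T}\frac{\|(I-P)x_t\|_2}{\sqrt{\gamma_t}}\to0,\qquad\|(I-P)\Sigma_T(x)\|_2\to0 .
\end{equation}
Given $a$, let $a'=G(PGP)^-a$. Then $Pa'=Pa$, so $a^\top V_Ta=\E\{a'^\top\Sigma_T(x)\}^2+o(1)$. Since $a'^\top G^{-1}a'=a^\top(PGP)^-a$, Lemma \ref{l:mart} gives the first inequality. The second holds because $G^{1/2}(PGP)^-G^{1/2}$ is an orthogonal projection. \qed

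\section{Proof of Theorem \ref{t:limit}}\label{s:p3}

We first reduce the computation of $\lim V_T$ to a limit theorem on bounded time intervals. Let $X$ be any continuous, square-integrable, stationary process in $\cK$, with $X(0)$ independent of the data. For large $n$, put
\[
h=\gamma_n,\qquad C_h=C/\sqrt h,\qquad s_k=\tau_{n,n+k}.
\]
Let $v$ be the trajectory of \eqref{lin} with $v_n=\Pi_C(\sqrt hX(0))$, and let $\xi_k=v_{n+k}/\sqrt h$. For $s_k\le s<s_{k+1}$, set
\[
\xi(s)=\xi_k,\qquad[s]=s_k,\qquad w(s)=-h^{-1/2}\sum_{j=1}^k\gamma_{n+j}\eta_{n+j}.
\]
As $h\downarrow0$, the sets $C_h$ increase to a dense subset of $\cT$, so $\xi_0\to X(0)$. A fixed interval $[0,R]$ contains $O(1/h)$ steps, and on it $\gamma_{n+k}/h\to1$ uniformly, because $nh\to\infty$. By the invariance principle, $w\cid W$ in the uniform topology. From \eqref{drift} and the maximal inequality for nonnegative supermartingales,
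\begin{equation}\label{window}
\sup_{s\le R}\E\|\xi(s)\|^2\le K_R,\qquad\sup_{s\le R}\|\xi(s)\|=O_p(1),\qquad\sqrt h\sum_{s_k\le R}\E g^\top\xi_k\le K_R .
\end{equation}

\begin{lemma}\label{l:ident}
Suppose that $P\xi\cid X$ in the uniform topology on every $[0,R]$, as $n\to\infty$. Then \eqref{gk} converges absolutely, $V_T\to V$, and $m_T/\sqrt{\gamma_T}\to\E X(0)/(1-\rho/2)$.
\end{lemma}
\begin{proof}
By \eqref{contr},
\begin{equation}\label{burn}
\|x_{n+k}/\sqrt h-\xi_k\|\le Ke^{-\mu s_k}\big(\|x_n\|/\sqrt h+\|X(0)\|\big).
\end{equation}
With Lemma \ref{l:ui}, this shows that the $\|\xi_k\|^2$ are uniformly integrable. So the means and covariances of $P\xi$ converge to those of $X$, uniformly on bounded intervals.

Fix $R_0,R>0$. For large $t$, let $n$ be the largest integer with $\tau_{n,t}\ge R_0$. From time $t$ on, the $L^2$ norm of \eqref{burn} is at most $Ke^{-\mu R_0}$. A Riemann sum approximation gives
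\[
\limsup_{t\to\infty}\Big\|\sum_{j>t:\ \tau_{t,j}\le R}\Cov(Px_j,Px_t)-\int_0^R\Cov(X(s),X(0))\,ds\Big\|\le KRe^{-\mu R_0}.
\]
The left side does not depend on $R_0$, so it is zero. In the same way, $\E Px_t/\sqrt{\gamma_t}\to\E X(0)$.

Restarting at time $t$ gives $\|\Cov(x_j,x_t)\|\le K\gamma_te^{-\mu\tau_{t,j}}$ for $j\ge t$. Likewise $\|\Cov(\xi_k,\xi_0)\|\le Ke^{-\mu s_k}$, so the integrand in \eqref{gk} decays exponentially. In $\Cov\Sigma_T(Px)$, the terms with $\tau_{t,j}>R$ contribute $O(e^{-\mu R/2})$ and the diagonal terms contribute $o(1)$. Adding the terms with $t\le T<j$ changes the total by $O(1/(T\gamma_T))=o(1)$. Hence $\Cov\Sigma_T(Px)\to V$. Both conclusions now follow from \eqref{normalpart}, Lemma \ref{l:linear} and $T^{-1}\sum_{t\le T}\sqrt{\gamma_t}\sim\sqrt{\gamma_T}/(1-\rho/2)$.
\end{proof}

Next we recall the Skorokhod problem. Let $D\ni0$ be closed and convex, and let $P_D$ project onto its span. For a c\`adl\`ag path $\psi$ with $\psi(0)\in D$, we write $z=\Gamma_D(\psi)$ if $z=P_D\psi-k$ stays in $D$, where $k(0)=0$, $k$ has locally bounded variation, and $dk(s)$ is an outer normal to $D$ at $z(s)$. We use two known facts.
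\begin{enumerate}[label=(S\arabic*)]
\item If $A$ is a positive semidefinite linear map of the span of $D$ and $\psi$ is continuous, then $z=\Gamma_D(\psi-\int_0^\cdot Az\,ds)$ has a unique solution. It is continuous and depends continuously on $\psi$ \cite{Cepa}; see also \cite{Tanaka}.
\item If $D$ is a polyhedron, then $\Gamma_D$ is defined for all such c\`adl\`ag paths, and $\sup_{[0,s]}\|\Gamma_D(\psi)-\Gamma_D(\psi')\|\le K_D\sup_{[0,s]}\|\psi-\psi'\|$ for all $s$ \cite{DI,ZL}.
\end{enumerate}
Equation \eqref{rou} means that $X=\Gamma_\cK(\psi)$, where
\begin{equation}\label{psi}
\psi(s)=X(0)+W(s)-\int_0^s(G+Q)X\,dv .
\end{equation}

The matrix $Q$ is positive semidefinite on the span of $\cK$. To see this under Assumption \ref{A2}(ii), take $y,y'\in\cK$ and a small $r>0$. The function $g^\top\Phi$ vanishes at $\Phi^{-1}(ry)$ and $\Phi^{-1}(ry')$. It is nonnegative at their midpoint, which lies in $\Theta$. A second-order expansion gives $(y-y')^\top Q(y-y')\ge0$.

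Hence (S1) applies to \eqref{rou}, and two solutions with the same $W$ approach each other at rate $e^{-\mu s}$. By It\^o's formula, the second moment of a solution started from $0$ stays bounded. The transition semigroup is thus a strict contraction in the quadratic Wasserstein distance, and it has a unique square-integrable stationary law.

Let $X$ be the stationary solution. By Skorokhod's representation, we may assume that $w\to W$ uniformly on $[0,R]$, almost surely. In view of Lemma \ref{l:ident}, the next two lemmas complete the proof. Suprema, $o_p(1)$ terms and total variations $\TV$ refer to $[0,R]$.

\begin{lemma}
Under Assumption \ref{A2}(i), $\sup\|\xi-X\|\to0$ in probability.
\end{lemma}
\begin{proof}
We follow the monotonicity argument of Tanaka \cite{Tanaka}. Here $\cK=\cT$, and we work in its span. For $h\le1$ we have $C\subset C_h\subset\cK$, and $C$ contains a ball of this span, with center $y_0$ and radius $r_0>0$. Write
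\[
\xi(s)=\xi_0+Pw(s)-\int_0^{[s]}PG\xi\,dv-k(s),
\]
where the jump $\Delta k_j$ of the step function $k$ is normal to $C_h$ at $\xi_j$. Then $(\xi_j-y_0)^\top\Delta k_j\ge r_0\|\Delta k_j\|$, so
\[
\|\xi_j-y_0\|^2\le\|\xi_j+\Delta k_j-y_0\|^2-2r_0\|\Delta k_j\| .
\]
By \eqref{window}, the first term on the right has mean at most $\E\|\xi_{j-1}-y_0\|^2+Kh$. Summing gives $\E\TV(k)\le K$.

Let $e(s)=\xi_0-X(0)+P(w-W)(s)+\int_{[s]}^sPG\xi\,dv$, so that $\sup\|e\|=o_p(1)$. The path
\[
f=\xi-X-e=-\int_0^\cdot PG(\xi-X)\,dv-k+\kappa
\]
has $\TV(f)=O_p(1)$. Since $\xi\in\cK$, we have $(\xi-X)^\top d\kappa\le0$. Also $(X-\xi)^\top dk\le\dist(X,C_h)\|dk\|$. Therefore
\[
\|f(s)\|^2\le2\int_{(0,s]}f^\top df\le2\sup\dist(X,C_h)\,\TV(k)+2\sup\|e\|\,\TV(f).
\]
By Dini's theorem, $\sup\dist(X,C_h)\to0$, and the claim follows.
\end{proof}

\begin{lemma}
Under Assumption \ref{A2}(ii), $\sup\|\xi-X\|\to0$ in probability.
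\end{lemma}
\begin{proof}
\emph{Step 1: a large drift selects the critical cone.} Let $g_h(s)=sg/\sqrt h$. We claim that, for each continuous $\psi$ with $\psi(0)\in\cK$,
\begin{equation}\label{face}
\Gamma_\cT(\psi-g_h)\to\Gamma_\cK(\psi)\quad\text{uniformly as }h\to0 .
\end{equation}
By (S2), it suffices to treat piecewise linear $\psi$. Then $z=\Gamma_\cK(\psi)$ is Lipschitz, by (S2) applied to $\psi$ and its stopped versions. So $\nu=\dot\psi-\dot z$ is bounded, and it is normal to $\cK$ at $z$ almost everywhere. Hoffman's error bound for linear inequalities \cite{Hoffman} gives $c>0$ with $g^\top y\ge c\dist(y,\cK)$ on $\cT$. Hence, for small $h$ and all $y\in\cT$,
\[
(\nu-g/\sqrt h)^\top(y-z)\le(\|\nu\|-c/\sqrt h)\dist(y,\cK)\le0 .
\]
Thus $z=\Gamma_\cT(\psi-g_h)$ for small $h$, which proves \eqref{face}.

\emph{Step 2: the projection term.} Write
\[
\xi(s)=\xi_0+w(s)-\int_0^{[s]}G\xi\,dv-g_h([s])-k(s),
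\]
where $\Delta k_j$ is normal to $C_h$ at $\xi_j$, and put $\ell=\sqrt hk$. This identity and \eqref{window} give $\sup\|\ell(s)+sg\|=o_p(1)$. The projection moves a point by no more than the preceding unprojected step, so $\|\Delta\ell_j\|\le Kh(1+\|\eta_{n+j}\|)$. Hence $\TV(\ell)=O_p(1)$ and $\max_j\|\Delta\ell_j\|=o_p(1)$.

\emph{Step 3: flattening the boundary.} With probability tending to one, $\sqrt h\xi$ stays in a small neighborhood of $0$. There the normal cone of $C$ at $y$ is the image under $D\Phi(y)^\top$ of the normal cone of $\cT$ at $\Phi(y)$. Put
\[
\hat\xi=\Phi(\sqrt h\xi)/\sqrt h,\qquad\hat k=\int_0^\cdot\{D\Phi(\sqrt h\xi)^\top\}^{-1}dk .
\]
Then $\hat\xi=\Gamma_\cT(\hat\xi+\hat k)$ and $\hat\xi=\xi+o_p(1)$. Define the matrix $\Lambda(y)$, linear in $y$, by $\Lambda(y)a=\nabla^2(a^\top\Phi)(0)\,y$. We have $\{D\Phi(y)^\top\}^{-1}=I-\Lambda(y)+o(\|y\|)$ and $\Lambda(y)g=-Qy$. By Step 2,
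\[
\hat k-k=-\int_0^\cdot\Lambda(\xi)\,d\ell+o_p(1),\qquad\int_0^\cdot\Lambda(X)\,d\ell=\int_0^\cdot QX\,dv+o_p(1).
\]
For the second relation, approximate the continuous path $X$ uniformly by step functions. With $\psi$ from \eqref{psi}, we obtain
\[
\hat\xi+\hat k=\psi-g_h-\int_0^\cdot G(\xi-X)\,dv-\int_0^\cdot\Lambda(\xi-X)\,d\ell+o_p(1).
\]
By (S2) and \eqref{face}, the function $\Delta(s)=\sup_{[0,s]}\|\xi-X\|$ satisfies
\[
\Delta(s)\le o_p(1)+K\int_{(0,s]}\Delta(v)\,(dv+\|d\ell(v)\|).
\]
With probability tending to one, all jumps of $\ell$ are at most $1/(2K)$. Gronwall's inequality then gives $\Delta(R)\le o_p(1)\exp\{2K(R+\TV(\ell))\}=o_p(1)$.
\end{proof}

\section{Proof of Theorem \ref{t:exotic}}\label{s:p4}

The set $\Theta$ is convex, being the epigraph of the Euclidean norm of $(y_1^2,|y_2|)$, and Assumption \ref{A1} holds. At a boundary point $y\ne0$, the outer normals are the nonnegative multiples of $(2y_1^3/y_3,\,y_2/y_3,\,-1)$. At $0$ they are the vectors $(0,b,-\lambda)$ with $|b|\le\lambda$. The first coordinate of the iterates has size $\sqrt{\gamma_t}$, whereas the other two have size $\gamma_t$ and form a fast discrete chain. We average over that chain by the occupation measure method of Kurtz \cite{Kurtz}.

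\emph{Step 1: the offline estimate.} The solution map is $v\mapsto\Pi_\Theta(v-g)$. For real $z,b$, the point $y=(z,z^2b,z^2\sqrt{1+b^2})$ lies on the boundary of $\Theta$, and $\nu=(2z/\sqrt{1+b^2},\,b/\sqrt{1+b^2},\,-1)$ is an outer normal there. So $y=\Pi_\Theta(v-g)$ whenever $v=g+y+\lambda\nu$ with $\lambda\ge0$. The analytic map $(z,b,\lambda)\mapsto v$ sends $(0,0,1)$ to $0$, with Jacobian $\mathrm{Diag}(3,1,-1)$. By the inverse function theorem, the solution map is analytic near $0$, with derivative $\mathrm{Diag}(1/3,0,0)$. The delta method proves (i).

\emph{Step 2: the fast chain.} For $r\ge0$, let $D_r=\{y\in\R^2:y_2\ge\sqrt{y_1^2+r^2}\}$ and $y^*=(0,r)$. Let $\omega_t$ consist of the last two coordinates of $g+\eta_t$. Its mean is $e=(0,1)$, and $\Pr(\omega_t=e)>0$. Consider the Feller chain with transition $Y\mapsto Y'=\Pi_{D_r}(Y-\omega)$. It satisfies
\[
\E(\|Y'-y^*\|^2\mid Y)\le\|Y-y^*\|^2-2(Y_2-r)+3 .
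\]
Since $|y_1|\le y_2$ on $D_r$, its time-averaged laws are tight. So there is an invariant law $\nu_r$ under which $\E Y_2\le r+3/2$.

This invariant law is unique. Given two invariant laws, time averaging produces a stationary pair of chains with these marginals and common noise. Their distance is nonincreasing and stationary, hence constant in time. For each $j$, the event $\omega_1=\cdots=\omega_j=e$ has positive probability and is independent of the starting pair. So the iterates of $F_r(y)=\Pi_{D_r}(y-e)$ preserve the distance of that pair almost surely. But $F_r$ is the proximal map of the function $y_2$ on $D_r$, so its iterates converge to the unique minimizer $y^*$. The distance is therefore zero.

For $y\in\R^2$ and $y^+=\Pi_{D_r}(y)$, define
\[
J(r,y)=(y_2^+-y_2)\,r/y_2^+\quad(r>0),\qquad J(0,y)=0 .
\]
The function $(z,y)\mapsto zJ(z^2,y)$ is continuous. Let $Y\sim\nu_r$ be independent of $\omega$, and put $\bar J(r)=\E J(r,Y-\omega)$. By uniqueness and tightness, $\bar J$ is continuous on $(0,\infty)$. We claim that, for $r>0$,
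\begin{equation}\label{Jbar}
0\le\bar J(r)<1,\qquad\bar J(r)\to1\quad\text{as }M\to\infty .
\end{equation}
Let $\lambda=Y_2'-(Y-\omega)_2$. Then $0\le\lambda\le\|\omega\|$, and stationarity gives $\E\lambda=1$. Thus
\[
1-\bar J(r)=\E\{\lambda(1-r/Y_2')\}.
\]
If this were zero, then $Y'=y^*$ almost surely on $\{\lambda>0\}$, so $\nu_r$ would charge $y^*$. From $y^*$, the noise value $\omega=(M,1)$ leads to $(-M,r-1)\notin D_r$. The projection of this point has $\lambda>0$, and it is not $y^*$, because the normal at $y^*$ is vertical. This contradiction shows that $\bar J(r)<1$.

As $M\to\infty$, the laws $\nu_r$ remain tight and $\E\|\omega-e\|\le2/M\to0$. Every weak limit of $\nu_r$ is invariant under $F_r$, so it is the point mass at $y^*$. Hence $1-\bar J(r)\le\E(1-r/Y_2')+2/M\to0$, which proves \eqref{Jbar}.

\emph{Step 3: averaging.} Put $\varphi(z)=\{1+2\bar J(z^2)\}z$ and consider
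\begin{equation}\label{slow}
dX=-\varphi(X)\,ds+dW_1,
\end{equation}
where $W_1$ is a standard Brownian motion. The drift has linear growth, so Girsanov's theorem gives weak existence and uniqueness. The stationary density is $\varrho(z)\propto\exp(-2\int_0^z\varphi)$. We verify the hypothesis of Lemma \ref{l:ident} for the stationary solution, placed on the first axis.

In the notation of Section \ref{s:p3}, write $v_{n+k}=(\sqrt hz_k,hY^k)$ with $z_k\in\R$ and $Y^k\in D_{z_k^2}$. By \eqref{window}, with probability tending to one the trajectory stays in the interior of the cube defining $C$, and the projections are those onto $\Theta$. The description of the normals then gives
\begin{align}
Y^k&=\Pi_{D_{z_k^2}}(\tilde Y^k),\qquad\tilde Y^k=(1-\gamma_{n+k})Y^{k-1}-(\gamma_{n+k}/h)\,\omega_{n+k},\nonumber\\
z_k&=(1-\gamma_{n+k})z_{k-1}+w_1(s_k)-w_1(s_{k-1})-2hz_kJ(z_k^2,\tilde Y^k).\label{zrec}
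\end{align}
The noise and $C$ are bounded, so each unprojected step has length at most $Kh$. Hence $|z_k-z_{k-1}|\le K\sqrt h$, and both $J(z_k^2,\tilde Y^k)$ and $J(z_{k-1}^2,Y^{k-1}-\omega_{n+k})$ are at most $K$. We may therefore truncate $J$ at a large constant, which does not change $\bar J$. Also, $\tilde Y^k=Y^{k-1}-\omega_{n+k}+o_p(1)$ uniformly in $k$.

By \eqref{window} and \eqref{zrec}, the interpolated paths $(z,w_1)$ are tight and have continuous limits. The last bound in \eqref{window} reads $h\sum_k\E Y_2^k\le K$. So the random measures $h\sum_k\delta_{(s_k,Y^{k-1})}$ on $[0,R]\times\R^2$ are tight. Along a subsequence, the paths and the measures converge jointly in law to $(X,W_1)$ and a measure $ds\,\pi_s(dy)$.

Let $F(z,y)$ be continuous with $|F(z,y)|\le K(1+|z|)$. By tightness and uniform continuity on compact sets, replacing $F(z_k,\tilde Y^k)$ by $F(z_{k-1},Y^{k-1}-\omega_{n+k})$ changes $h\sum_{s_k\le s}F(z_k,\tilde Y^k)$ by $o_p(1)$. Replacing each new term by its conditional mean changes the sum by a martingale with variance $O(h)$. Thus, jointly with the convergence above,
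\begin{equation}\label{avg}
h\sum_{s_k\le s}F(z_k,\tilde Y^k)\cid\int_0^s\!\!\int\E_\omega F(X(v),y-\omega)\,\pi_v(dy)\,dv .
\end{equation}
First take $F(z,y)=f(\Pi_{D_{z^2}}(y))$ with $f$ bounded and continuous. The left side is $h\sum f(Y^k)$, whose limit is also $\int_0^s\int f\,d\pi_v\,dv$. Using countably many $f$ and $s$, we see that almost surely, for almost every $v$, the law $\pi_v$ is invariant for the fast chain with $r=X(v)^2$. So $\pi_v=\nu_{X(v)^2}$.

Next take $F(z,y)=zJ(z^2,y)$. Then \eqref{zrec} and \eqref{avg} show that $(X,W_1)$ satisfies \eqref{slow}. The increments of $W_1$ are independent of the past of $(X,W_1)$, since this holds before the limit, and $X(0)$ has density $\varrho$. By weak uniqueness, the whole sequence converges. Lemma \ref{l:ident} gives $V_T\to\mathrm{Diag}(v_M,0,0)$, where
\[
v_M=\lim_{s\to\infty}\frac1s\mathrm{Var}\int_0^sX\,dv .
\]

\emph{Step 4: the center and the variance.} In this example $u_t=x_t$. The first coordinate of $m_T$ vanishes by symmetry. The other two are bounded in absolute value by $T^{-1}\sum_{t\le T}\E g^\top x_t=O(T^{-\rho})$. Thus $m_T=o(T^{-1/2})$, and Theorem \ref{t:main} proves (ii).

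Define the even function
\[
H(z)=2\int_{|z|}^\infty y\exp\Big(-2\int_{|z|}^y\varphi\Big)\,dy .
\]
It solves $H'/2-\varphi H=-z$. By \eqref{Jbar}, $y\le\varphi(y)<3y$ for $y>0$, and hence $1/3<H\le1$. It\^o's formula for a primitive of $H$ shows that $\int_0^sX\,dv-\int_0^sH(X)\,dW_1$ is bounded in $L^2$. Therefore
\[
v_M=\int H(z)^2\varrho(z)\,dz>1/9 .
\]
As $M\to\infty$, \eqref{Jbar} gives $\varphi(y)\to3y$, so $H\to1/3$ pointwise. Since $\varrho(z)\le Ke^{-z^2}$ uniformly in $M$, dominated convergence gives $v_M\to1/9$. This proves (iii). \qed

\section{The role of Assumption \ref{A1}(iv)}\label{s:holder}

We construct a loss with a uniformly continuous gradient that satisfies Assumption \ref{A1}(i)--(iii), with a singular $S$, such that $\sqrt T(\overline\theta_T-a_T)$ is not tight for any nonrandom $a_T$.

Take $\Theta=[0,\infty)\times\R$, $\gamma=3/4$ and $\theta_0=(0,1)$. Let $Z=(Z',Z'')$ be two independent symmetric signs. Put $\sigma_1=1$ and $\sigma_t=1+1/\log t$ for $t\ge2$. With $y_0=y_0'=0$, define
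\[
y_t=\max\{(1-\gamma_t)y_{t-1}-\gamma_tZ_t',\,0\},\qquad y_t'=\max\{(1-\gamma_t)y_{t-1}'-\gamma_t\sigma_tZ_t',\,0\}.
\]
Let $r_t=\frac34\prod_{j=2}^t(1-\gamma_j)$, which decreases strictly to $0$. For each $t\ge1$, the point $(y_t',r_t)$ has finitely many possible values, all in a fixed bounded set. Around each of them place a smooth bump whose gradient is $(\sigma_{t+1}-1,0)$ at that point and has norm at most $K(\sigma_{t+1}-1)$ everywhere. Choose the supports disjoint and inside a bounded part of the strip $\R\times(0,7/8)$. The sum $\phi$ of the bumps is $C^1$ with compact support. Let $\chi$ be smooth, with compact support in $\R\times(7/8,\infty)$ and $\nabla\chi(\theta_0)=(0,2/3)$. Define
\[
l(\theta,Z)=\|\theta\|^2/2+Z'\{(1,0)\,\theta+\phi(\theta)\}+Z''\chi(\theta).
\]
If $Z_1''=1$, the second coordinate of $\theta_t$ is negative for all $t\ge1$ and the first equals $y_t$. If $Z_1''=-1$, then $\theta_t=(y_t',r_t)$.

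By positive homogeneity, for $t\ge2$,
\[
|y_t'-\sigma_ty_t|\le(1-\gamma_t)|y_{t-1}'-\sigma_{t-1}y_{t-1}|+|\sigma_t-\sigma_{t-1}|\,y_{t-1}.
\]
Since $\E y_t\le K\sqrt{\gamma_t}$, \eqref{chung} gives $\E|y_t'-\sigma_ty_t|=O(t^{\rho/2-1})=o(t^{-1/2})$. The averages therefore satisfy $\overline y_T'-\overline y_T\ge\overline y_T/\log T-o_p(T^{-1/2})$. By Example \ref{e:sign}, $\overline y_T/\sqrt{\gamma_T}$ converges in probability to a positive constant. So $\sqrt T(\overline y_T'-\overline y_T)\to\infty$ in probability. As $Z_1''$ is independent of $(y,y')$, tightness of $\sqrt T(\overline\theta_T-a_T)$ would force this difference to be tight, which is a contradiction.

\end{document}
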